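# The worst-case error of the hybrid approach to Lipschitz optimal control problems with a point target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lipschitz control system that has to be steered to an equilibrium at least cost. The running cost is locally Lipschitz and has a positive lower bound. The hybrid approach replaces the field by its piecewise affine interpolant on a mesh of step $h$ of the state and control space. This model need not be small-time locally controllable, and we ask what it must pay to hit the target exactly.

We assume that the original system steers every nearby point $X$ to the target in time $O(\|X\|^{1/N})$, with $N\ge 2$. We prove that, on sets of bounded optimal cost, the two optimal costs differ by $O(h^{1/\nu})$, where $\nu=\max\big(N,\,N(N-1)/2\big)$, in every dimension. For each integer $N$, a Lipschitz system attains this exponent along a sequence of steps. The expected exponent $1/N$ is thus valid for $N\le3$ and fails for every integer $N\ge4$. It is restored for symmetric systems. For large $N$ it also fails for a system that is polynomial near the target, if general smooth perturbations are allowed in place of interpolants.

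## 1 Introduction

Docking a spacecraft, parking a vehicle and stopping an oscillator are optimal control problems in which the final state is prescribed exactly. We study a system

$$\dot X(t)=f(X(t),u(t)),\qquad X(0)=X_0\in\mathbb R^n, \tag{1}$$

whose measurable controls take their values in a compact convex polytope $\mathbb U\subset\mathbb R^m$ containing $0$. The state must reach $0$ at a free time $t_f$, and the cost to be minimized is

$$J=\int_0^{t_f} l(X(t),u(t))\,dt. \tag{2}$$

Hybridization replaces a nonlinear field by piecewise affine ones [2, 6]. Dumas and Rondepierre [5] interpolate $f$ on a simplicial mesh of $\mathbb R^n\times\mathbb U$ and study the control problem for the interpolant $f_h$. They bound the Hausdorff distance between the two controllable domains in bounded time. They also single out the comparison of the two optimal problems as a key point, but do not estimate it.

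A control that works for $f$ misses the target by $O(h)$ when it is applied to $f_h$. Removing this error requires some controllability of $f_h$, which interpolation can destroy. For instance, the system

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2,\qquad \dot x_4=x_1^3u_2$$

is bracket generating. Since $x_1^3=h^2x_1$ for $x_1\in\{-h,0,h\}$, its hybrid model conserves $x_4-h^2x_3$ as long as $|x_1|\le h$. We therefore ask: *knowing only how fast (1) reaches its target, how much longer can the hybrid model take?*

Earlier work on perturbed problems follows two main lines.

The first is topological. Normal reachability survives small perturbations (Sussmann [11]), and small-time local controllability implies it for a large class of $C^1$ systems (Grasse [7]). Antonelli, Le Donne and Nicolussi Golo [1] prove the convergence of control distances for driftless Lipschitz systems under a degree hypothesis. These results give no rate.

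The second is quantitative. Bardi and Sartori [3] obtain the rate $\varepsilon^{1/N}$ for a perturbation of size $\varepsilon$ when the minimum time is Hölder of exponent $1/N$, but they make a controllability assumption on the perturbed systems too. Colombo and Le [4] derive the controllability of time discretizations from conditions on Lie brackets. Jafarpour [9] assumes only that the reachable sets of an analytic system grow at order $N$. His perturbations must vanish to higher order at the target, which an interpolation error does not do.

Here we assume that $f$ is Lipschitz and that its minimum time is $O(\|X\|^{1/N})$ near the target. No controllability is required of the perturbed system. We show that a uniformly small perturbation of size $\varepsilon$ changes the optimal cost by

$$O(\varepsilon^{1/\nu}),\qquad \nu=\max\Big(N,\frac{N(N-1)}2\Big),$$

and that hybrid models of Lipschitz systems attain this exponent for every integer $N\ge2$. To our knowledge, no rate was known under this hypothesis alone, even for analytic fields.

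Passing from continuous families of controls to exact controllability by Brouwer's theorem is classical; see [10] for a survey of control variations. Our hypothesis supplies no such family. The main step is to build one out of unrelated controls, by means of the mountain climbing theorem.

Section 2 fixes the model and the assumptions. Section 3 proves that the hybrid model reaches the target, with a bound on the time needed. Section 4 deduces the error on the optimal cost and shows that it is sharp. The polynomial example is treated in Appendix A.

## 2 Hybrid approximation of a controllable system

Throughout, $\|\cdot\|$ is the $\infty$-norm and $s^+=\max(s,0)$.

### 2.1 Piecewise affine approximation

We assume:

$(A_1)$ *$f$ is $L$-Lipschitz on $\mathbb R^n\times\mathbb U$, and $f(0,0)=0$.*

We put $M=\max_{u\in\mathbb U}\|f(0,u)\|$. A *mesh of step $h$* is a locally finite simplicial mesh of $\mathbb R^n\times\mathbb U$ whose cells have diameter at most $h$ and whose vertices have their state component in $h\mathbb Z^n$. The meshes of [5] are of this kind. The field $f_h$ is affine on each cell and equal to $f$ at the vertices.

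We use three facts, all immediate in barycentric coordinates.

- Interpolation is linear and preserves inequalities between vertex values. It reproduces every function of $x_1$ that is affine between consecutive multiples of $h$.
- The interpolation error is at most $\Lambda h$ for a $\Lambda$-Lipschitz function. It is $O(h^2)$ if the derivative is Lipschitz.
- If two functions are affine on a cell and oscillate there by at most $h$, the interpolation error of their product on that cell is at most $h^2$.

**Definition 1.** An *$\varepsilon$-perturbation* of $f$ is a continuous field $g$, locally Lipschitz in $X$ uniformly in $u$, such that $\|g-f\|\le\varepsilon$ on $\mathbb R^n\times\mathbb U$.

Thus $f_h$ is an $Lh$-perturbation of $f$.

### 2.2 Controllability and cost

Our only controllability assumption concerns $f$:

$(A_2)$ *There are $N\ge2$ and $K,r_0>0$ such that (1) steers every $X$ with $\|X\|\le r_0$ to $0$ in time at most $K\|X\|^{1/N}$.*

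The number $N$ need not be an integer. The running cost satisfies:

$(A_3)$ *$l$ is locally Lipschitz, and $l\ge l_0>0$.*

Let $V(X_0)$, $V_g(X_0)$ and $V_h(X_0)$ be the infima of (2) over the trajectories of $f$, $g$ and $f_h$ that go from $X_0$ to $0$. When $l=1$ we write $T$, $T_g$ and $T_h$. The system is *symmetric* if $\mathbb U=-\mathbb U$ and $f(X,-u)=-f(X,u)$.

## 3 Exact controllability of the hybrid model

In this section we assume $(A_1)$ and $(A_2)$. We first observe that short controls act almost as translations. We then modify continuous paths of controls so that their endpoints stay close to the target. Finally we combine these paths to hit the target with the perturbed system. Constants depend only on $n,N,K,L,M,r_0$ unless stated otherwise.

### 3.1 Controls as approximate translations

A *word* is a measurable control $w:[0,|w|]\to\mathbb U$, where $|w|\ge0$ is its duration. Let $\Phi_w(X)$ and $\Phi^g_w(X)$ be the endpoints of the trajectories of $f$ and $g$ issued from $X$. We put

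$$E(w)=\Phi_w(0).$$

The word $vw$ is $w$ followed by $v$, so that $\Phi_{vw}=\Phi_v\circ\Phi_w$. For $\lambda\in[0,1]$, the compressed word $w_\lambda(t)=w(t/\lambda)$ has duration $\lambda|w|$, and $w_0$ is the empty word.

We extend words by $0$ and use the distance $\big||v|-|w|\big|+\|v-w\|_{L^1}$. Concatenation, compression and the endpoint maps are then continuous.

**Lemma 1.** *Let $L|w|\le1$, and let $g$ be an $\varepsilon$-perturbation. Then $\Phi_w$ is $3$-Lipschitz and*

$$\|\Phi_w(X)-X-E(w)\|\le 2L|w|\,\|X\|, \tag{3}$$

$$\|\Phi^g_w(X)-\Phi_w(X)\|\le2\varepsilon|w|, \tag{4}$$

$$\|E(w_\lambda)-\lambda E(w)\|\le 2LM|w|^2. \tag{5}$$

*Proof.* The Lipschitz bound, (3) and (4) follow from Gronwall's lemma and from $e^s-1\le2s$ on $[0,1]$. The trajectory issued from $0$ has norm at most $2Mt$ at time $t$. Hence $E(w)$ is within $LM|w|^2$ of $\int f(0,w(t))\,dt$. Compression multiplies this integral by $\lambda$, which gives (5). □

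Two consequences of (3) are used repeatedly. For words of total duration $\sigma\le1/L$, removing the factors one at a time from the right gives

$$\Big\|E(w_k\cdots w_1)-\sum_jE(w_j)\Big\|\le2L\sigma\sum_j\|E(w_j)\|. \tag{6}$$

If a word $b$ with $L|b|\le1$ steers $X$ to $0$, then

$$\|E(b)+X\|\le2L|b|\,\|X\|. \tag{7}$$

### 3.2 Paths of controls

**Definition 2.** Let $w$ be a word. A *$w$-path* is a continuous map $q$ from $[0,1]$ to words such that $q(1)=q(0)\,w$. Its *duration* is $\max_s|q(s)|$ and its *radius* is $\max_s\|E(q(s))\|$. Its *$i$-th width* $d_i(q)$ is the oscillation of the $i$-th coordinate $E_i(q(s))$.

Between its two ends, a $w$-path produces a displacement close to $E(w)$. In between, its endpoint may wander much farther. We want to remove these excursions while multiplying the duration by only a constant.

#### 3.2.1 Flattening one coordinate

We use the mountain climbing theorem in the following form [8, 13].

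**Lemma 2.** *Let $\alpha,\beta:[0,1]\to[0,1]$ be continuous, piecewise affine and constant on no interval, and let both fix $0$ and $1$. Then there are continuous maps $\theta,\theta':[0,1]\to[0,1]$, fixing $0$ and $1$, such that $\alpha\circ\theta=\beta\circ\theta'$.*

The idea is to run two copies of a path against each other.

**Lemma 3.** *Let $q$ be a $w$-path of duration at most $\sigma\le1/(4L)$ and radius at most $\rho$. Suppose that $\|E(w)\|\le r$ with $0<r\le\rho$, and fix an index $k$. There is a $w$-path $q'$ of duration at most $4\sigma$ and radius at most $9\rho$ such that, with $\eta=20r+24L\sigma\rho$,*

$$d_k(q')\le\eta,\qquad d_i(q')\le2d_i(q)+\eta\quad\text{for all } i.$$

*Proof.* Let $E_k\circ q$ attain its minimum $\mu$ at $s_0$. Let $p$ follow $q(s)$ for $s\in[s_0,1]$ and then $q(s)w$ for $s\in[0,s_0]$, reparametrized by $[0,1]$. It goes from $q(s_0)$ to $q(s_0)w$, so it is a $w$-path. Its duration is at most $2\sigma$, because $|w|\le|q(1)|$. By (3),

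$$\|E(q(s)w)-E(q(s))\|\le2r.$$

Hence $p$ has radius at most $3\rho$, and $d_i(p)\le d_i(q)+4r$.

The function $\max(E_k\circ p,\ \mu+2r)$ is within $4r$ of $E_k\circ p$ and attains its minimum at both $0$ and $1$. We can therefore choose a continuous piecewise affine function $a$, constant on no interval, such that

$$|a-E_k\circ p|\le5r,\qquad a(0)=a(1)=\min a.$$

Let $a$ attain its maximum at $s_1$. We apply Lemma 2 twice, to affine renormalizations of $a$ on $[0,s_1]$ and $[s_1,1]$:

- first $\theta$ goes from $0$ to $s_1$ while $\theta'$ goes from $s_1$ to $0$;
- then $\theta$ goes from $s_1$ to $1$ while $\theta'$ goes from $0$ back to $s_1$.

In each stage one climber goes up while the other goes down by the same amount. We obtain continuous maps $\theta,\theta':[0,1]\to[0,1]$ with

$$\theta(0)=0,\quad\theta(1)=1,\quad\theta'(0)=\theta'(1)=s_1,\qquad a\circ\theta+a\circ\theta'=\min a+\max a.$$

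Put $q'(s)=p(\theta'(s))\,p(\theta(s))$. Then $q'(1)=p(s_1)\,p(0)\,w=q'(0)\,w$, and the duration of $q'$ is at most $4\sigma$. By (3),

$$\|E(q'(s))-E(p(\theta'(s)))-E(p(\theta(s)))\|\le12L\sigma\rho\le3\rho.$$

This gives the bounds on the radius and on $d_i(q')$. The sum $E_k(p(\theta'))+E_k(p(\theta))$ is within $10r$ of a constant, which gives the bound on $d_k(q')$. □

#### 3.2.2 Shrinking a path

Put $\gamma=N$ in general, and $\gamma=1$ if the system is symmetric.

**Proposition 1.** *For each $A\ge1$ there are $C_1,\tau_1>0$ with the following property. Let $\tau\le\tau_1$, $\ \tau^{N^2}\le r\le\tau^N$ and $\|E(w)\|\le2r$. Suppose that there is a $w$-path of duration at most $A\tau$ and radius at most $A\tau^\gamma$. Then there is a $w$-path $q$ of duration at most $C_1\tau$ and radius at most $C_1r$ such that $E(q(0))=0$.*

*Proof.* We show by induction on $j$ that there is a $w$-path of duration $O(\tau)$ and radius at most some $\rho_j$ with

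$$2r\le\rho_j=O(r+\tau^{\gamma+j}).$$

The constants may depend on $A$ and $j$. The case $j=0$ is the hypothesis.

Given such a path, apply Lemma 3, with $2r$ in place of $r$, for $k=1,\dots,n$ in turn. Once a width has been made small, each later step at most doubles it and adds an error of the same order. We obtain a $w$-path $q$ of duration $O(\tau)$ and radius $O(\rho_j)=O(\tau^\gamma)$, all of whose widths are $O(r+\tau\rho_j)$.

There is a word $b$ of duration $O(\tau)$ that steers $E(q(0))$ to $0$. When $\gamma=N$ it is given by $(A_2)$. In the symmetric case we play $q(0)$ backwards with the opposite sign.

Now $s\mapsto b\,q(s)$ is a $w$-path, and $E(b\,q(0))=0$. Since $\Phi_b$ is $3$-Lipschitz, its radius is at most

$$3\max_id_i(q)=O(r+\tau^{\gamma+j+1}).$$

This completes the induction. We stop at $j=\lceil N^2\rceil$, where $\tau^{\gamma+j}\le r$. The number of steps does not depend on $\tau$, so all the smallness conditions hold once $\tau_1$ is small. □

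### 3.3 Reaching the target

The exponent $N(N-1)/2$ arises as follows. In time $\tau$ we can recentre a path of radius $\tau^N$. By (5), compressing a word of duration $t$ gives a path of radius about $t^2$, so we take $t=\tau^{N/2}$. Such a word moves the state by $t^N$, at the mean speed $t^{N-1}=\tau^{N(N-1)/2}$. This speed has to exceed the perturbation.

**Proposition 2.** *There are $C,c,\tau_0>0$ with the following property. Let $0<\tau\le\tau_0$, and let $g$ be an $\varepsilon$-perturbation with*

$$\varepsilon\le c\,\tau^{N(N-1)/2}.$$

*Then $g$ steers every $X$ with $\|X\|\le\tau^N$ exactly to $0$ in time at most $C\tau$. For a symmetric system, $\varepsilon\le c\,\tau^{N-1}$ suffices.*

*Proof.* Put $t=\tau^{\max(1,\gamma/2)}$, which is $\tau^{N/2}$ in general and $\tau$ in the symmetric case. Put $k=\lfloor\tau/t\rfloor$ and $r=kt^N$. Then

$$\tfrac12\tau t^{N-1}\le r\le\tau t^{N-1}\le\tau^N.$$

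For small $\tau$ we also have $r\ge\tau^{N^2}$. In both cases the hypothesis reads $\varepsilon\le ct^{N-1}$, so that $\varepsilon\tau\le2cr$.

*1st step: one path for each direction.* Let $e_1,\dots,e_n$ be the canonical basis. By $(A_2)$, some word $v_i$ of duration at most $Kt$ steers $-t^Ne_i$ to $0$. By (7), $E(v_i)=t^Ne_i+O(t^{N+1})$. Let $w_i=v_i^k$ be this word repeated $k$ times. Then $|w_i|\le K\tau$, and (6) gives

$$E(w_i)=re_i+O(\tau r).$$

The words $(v_i)_\lambda\,v_i^j$, for $j=0,\dots,k-1$ and $\lambda\in[0,1]$, form a continuous path from the empty word to $w_i$. It is a $w_i$-path. By (5) and (6) its radius is $O(t^2+r)=O(\tau^\gamma)$.

Proposition 1 therefore gives $w_i$-paths $q_i$ of duration at most $C_1\tau$ and radius at most $C_1r$, with

$$E(q_i(0))=0,\qquad E(q_i(1))=re_i+O(\tau r).$$

The second equality follows from (3), because $q_i(1)=q_i(0)\,w_i$.

*2nd step: a family with $n$ parameters.* Fix an integer $P\ge n(C_1+1)+2$. The constants may now depend on $P$. Let $\langle s\rangle$ be the point of $[0,1]$ nearest to $s$, and put

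$$Q_i(s)=q_i(\langle s-2P+1\rangle)\cdots q_i(\langle s-1\rangle)\,q_i(\langle s\rangle),\qquad s\in[0,2P].$$

Among these factors, $\lfloor s\rfloor$ are equal to $q_i(1)$. The others, with at most one exception, are equal to $q_i(0)$. So the sum of the values of $E$ on the factors is within $(C_1+1)r+O(\tau r)$ of $rse_i$.

Let $\mathbf 1=(1,\dots,1)$, and let $b'$ steer $Pr\mathbf 1$ to $0$ in time $O(\tau)$. For $s\in[0,2P]^n$ put

$$W(s)=Q_n(s_n)\cdots Q_1(s_1)\,b'.$$

This family is continuous and has duration $O(\tau)$. By (6) and (7),

$$\|E(W(s))-r(s-P\mathbf 1)\|\le n(C_1+1)r+O(\tau r).$$

*3rd step: a fixed point.* Let $b$ steer $X$ to $0$ for the field $f$, with $|b|\le K\tau$. Put $G(s)=\Phi^g_{W(s)b}(X)$. Since $\Phi_{W(s)b}(X)=E(W(s))$, inequality (4) gives

$$\|G(s)-E(W(s))\|=O(\varepsilon\tau)=O(cr).$$

If $\tau_0$ and $c$ are small enough, it follows that

$$\|G(s)-r(s-P\mathbf 1)\|\le(P-1)r. \tag{8}$$

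The continuous map $s\mapsto s-G(s)/r$ thus sends $[0,2P]^n$ into itself. By Brouwer's theorem it has a fixed point, and there $G(s)=0$. □

**Remark 1.** The steering control can be taken piecewise constant. Replace each word $W(s)b$ by its averages over $D$ equal subintervals. The new words depend continuously on $s$, and by compactness they converge to the old ones uniformly in $s$ as $D\to\infty$. Inequality (8) leaves a margin $r$, so the fixed point argument still applies.

We have shown that the hybrid model recovers exact controllability after a delay, even when it has lost it in small time. We now measure the effect of this delay on the cost.

## 4 Approaching the optimal cost

### 4.1 Global error of the hybrid problem

**Theorem 1.** *Assume $(A_1)$, $(A_2)$ and $(A_3)$, and put $\nu=\max\big(N,N(N-1)/2\big)$. For every $R>0$ there are $C,\varepsilon_0>0$ with the following property. If $g$ is an $\varepsilon$-perturbation with $0<\varepsilon\le\varepsilon_0$, and if $\min(V(X),V_g(X))\le R$, then both values are finite and*

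$$-C\varepsilon^{1/N}\le V_g(X)-V(X)\le C\varepsilon^{1/\nu}.$$

*For a symmetric system, $\nu$ may be replaced by $N$.*

*Proof.* Constants may now depend on $R$ and $l$.

Suppose first that $V(X)\le R$. Choose a word that steers $X$ to $0$ for $f$ at a cost of at most $V(X)+\varepsilon$. Its duration is at most $(R+1)/l_0$. The trajectory ends at $0$, so by Gronwall's lemma it stays in a fixed ball. The trajectory of $g$ with the same word stays within $O(\varepsilon)$ of it. Its cost therefore differs by $O(\varepsilon)$, and it ends at a point $Y$ with $\|Y\|=O(\varepsilon)$.

Take $\tau=C'\varepsilon^{1/\nu}$ with $C'$ large, and take $\varepsilon_0$ so small that $\tau\le\min(1,\tau_0)$. Both $\tau^N$ and $\tau^{N(N-1)/2}$ are at least $\tau^\nu=C'^\nu\varepsilon$. So Proposition 2 applies, and $g$ steers $Y$ to $0$ in time $O(\tau)$. This last arc stays in a fixed ball and costs $O(\tau)$. Hence

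$$V_g(X)\le V(X)+O(\varepsilon^{1/\nu}).$$

In the symmetric case we take $\tau=C'\varepsilon^{1/N}$ instead.

Suppose next that $V_g(X)\le R$. We exchange the roles of $f$ and $g$, and finish the trajectory by $(A_2)$. This gives $V(X)\le V_g(X)+O(\varepsilon^{1/N})$.

If only one of the two values is at most $R$, the remaining inequality is trivial. □

Let $\mathcal C_{NL,[0,S]}$ and $\mathcal C_{\mathcal H,[0,S]}$ be the sets of points that $f$ and $f_h$ steer to $0$ in time at most $S$. Taking $g=f_h$, and then $l=1$, we obtain inclusions between these domains, where [5] gives a Hausdorff distance.

**Corollary 1.** *Under the same assumptions, let $R,S>0$. For small $h$ and every mesh of step $h$, we have $|V_h-V|\le Ch^{1/\nu}$ wherever $\min(V,V_h)\le R$. Moreover*

$$\mathcal C_{NL,[0,S]}\subset\mathcal C_{\mathcal H,[0,S+Ch^{1/\nu}]},\qquad \mathcal C_{\mathcal H,[0,S]}\subset\mathcal C_{NL,[0,S+Ch^{1/N}]}.$$

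*If $Df$ is Lipschitz, $h$ may be replaced by $h^2$ in these bounds.*

**Remark 2.** The first word in the proof of Theorem 1 can also be approximated by a piecewise constant one. By Remark 1, the upper bound is then achieved with piecewise constant controls. For a constant control, $f_h$ is a continuous piecewise affine field, and its trajectories need only finitely many changes of cell in bounded time [12]. The bound is therefore achieved by finite executions of the hybrid automaton.

### 4.2 Sharpness of the exponent

**Theorem 2.** *For every integer $N\ge2$ there are a control-affine field $f$ satisfying $(A_1)$ and $(A_2)$, with $n=m\le4$ and $\mathbb U=[-1,1]^m$, a point $X_0$ and a sequence $h_k\to0$ with the following property. For all large $k$ and every mesh of step $h_k$,*

$$T(X_0)=1,\qquad T_{h_k}(X_0)\ge1+\tfrac18\,h_k^{1/\nu}.$$

The proof occupies the rest of this subsection. We put $\varphi(s)=\min(s^+,1)^{N-1}$. In both examples $\dot x_1=u_1$ and $\dot x_2=u_2$, and interpolation leaves these two equations unchanged. We start from $x_1=-1$, so that $x_1(t)\le t-1$ and $T(X_0)\ge1$.

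#### 4.2.1 The case $N=2$

The state is $(x_1,x_2,y)$, with

$$\dot y=|x_1-2x_2|+\varphi(x_1)u_3.$$

To check $(A_2)$, first bring $x$ to $0$ along a segment. Then move along the line $x_1=2x_2$ to $x_1=|y|^{1/2}$, wait there for the time $|y|^{1/2}$ with $u_3=\pm1$, and return.

Take $X_0=(-1,-\frac12,0)$ and $h=h_k=1/k$. Following the same line gives $T(X_0)=1$. Comparing vertex values shows that the hybrid model satisfies

$$\dot y\ge\operatorname{dist}(x_1,2h\mathbb Z)-x_1^+.$$

Suppose that it arrives at time $1+\delta$. Since $x_1$ crosses $[-1,0]$ at speed at most $1$, the first term contributes at least $h/2$. The second removes at most $\delta^2/2$. Hence $\delta\ge h^{1/2}$.

#### 4.2.2 A system with squares, for $N\ge3$

The state is $(x_1,x_2,y,z)$. The variable $y$ increases whenever $x$ leaves a network of squares, and only about $\tau^N$ of this increase can be undone in time $\tau$. The variable $z$ changes by whole steps when $x$ goes round a square. It can also be changed continuously, but through a term that the mesh does not see.

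Define

$$\tau_1=\tfrac1{64},\qquad a_k=\tau_k^{N/2},\qquad h_k=a_k^{N-1}=\tau_k^{\nu},\qquad\tau_{k+1}=h_k^2.$$

All these numbers are *dyadic*, by which we mean of the form $2^{-j}$. They satisfy $a_k\le\tau_k/8$ and $h_k\le a_k^2$. Let $S_k$ be the set of dyadic numbers in $[a_k,\tau_k]$, and let $S=\bigcup_kS_k$. Put

$$\Gamma=\{x_2=0\}\cup\bigcup_{a\in S}\partial[0,a]^2,\qquad\psi(x)=\operatorname{dist}(x,\Gamma),$$

$$Z=\{|s|\ge1\}\cup\bigcup_k\big(h_k\mathbb Z\cap[-2a_k,\tau_k]\big),\qquad\zeta(s)=\operatorname{dist}(s,Z).$$

Choose a smooth function $\phi_1$ supported in $[\frac34,\frac54]$ and equal to $1$ on $[\frac78,\frac98]$. Choose a smooth function $\phi_2$ supported in $[\frac14,\frac34]$, with integral $1$. Put

$$\chi_a(x)=a^{N-1}\phi_1(x_1/a)\,\phi_2(x_2/a),\qquad\chi=\sum_{a\in S}\chi_a.$$

The supports of the $\chi_a$ are disjoint, and $\chi_a$ is $O(a^{N-2})$-Lipschitz. With $s^-=\min(s,0)$, the system is

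$$\begin{cases}\dot x_1=u_1,\quad\dot x_2=u_2,\\ \dot y=\psi(x)+\varphi(x_1)\,u_3,\\ \dot z=\chi(x)\,u_2+\zeta(x_1^-)\,u_1+\zeta(x_1^+)\,u_4.\end{cases} \tag{9}$$

It satisfies $(A_1)$. Take $X_0=\big(-1,0,0,-\int_{-1}^0\zeta\big)$. The control $u=(1,0,0,0)$ shows that $T(X_0)=1$.

**Lemma 4.** *System (9) satisfies $(A_2)$.*

*Proof.* Let $\|X\|=r$ be small. Controls that are not mentioned are set to $0$. Bring $x$ to $0$ along a segment in time at most $r$; afterwards $y$ and $z$ are $O(r)$. To cancel $y$, go along the positive axis to $x_1=|y|^{1/N}$, wait for the same time with $u_3=\pm1$, and return. This does not change $z$.

Now suppose that $x=0$, $y=0$ and $|z|\le(2a)^N$, where $a\le\tau_1$ is dyadic.

If $a\in S$, one turn round $\partial[0,a]^2$ takes time $4a$ and changes only $z$, by $\pm a^N$. At most $2^N$ turns give $|z|\le a^N$.

If $a\notin S$, then $\tau_{k+1}<a<a_k$ for some $k$. The set $Z$ does not meet $(\tau_{k+1},h_k)$. The point $s=\min(a,h_k/2)$ is at least $2\tau_{k+1}$, so

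$$\zeta(s)\ge s/2\ge a^{N-1}/4.$$

Go along the axis to $x_1=s$, cancel $z$ with $u_4=\pm1$ in time at most $2^{N+2}a$, and return.

Start with $a=O(r^{1/N})$, and halve $a$ until the second case occurs. The total time is $O(r^{1/N})$. □

#### 4.2.3 The hybrid model cannot arrive on time

Fix a large $k$, and write $\tau,a,h$ for $\tau_k,a_k,h_k$. Put $\delta=\tau/8$. Suppose that a trajectory of $f_h$ goes from $X_0$ to $0$ in time $t_f\le1+\delta$. Then $x_1\le0$ up to time $1$, and $x_1\le\delta$ throughout. All vertices of the cells visited satisfy $x_1\le\tau$.

*1st step: $x$ stays close to $\Gamma$.* The interpolant of $\psi$ is at least $(\psi-h)^+$. The interpolant of $\varphi(x_1)u_3$ is at least $-\tilde\varphi(x_1)$, where $\tilde\varphi$ interpolates $\varphi$ on $h\mathbb Z$. This function vanishes for $x_1\le0$. It is at most $\delta^{N-1}$ for $x_1\le\delta$, because $\delta\in h\mathbb Z$. Since $y(0)=y(t_f)=0$,

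$$\int_0^{t_f}\big(\psi(x(t))-h\big)^+dt\le\delta^N=a^2/8^N.$$

The integrand is $1$-Lipschitz and vanishes at both ends, so the square of its maximum is at most its integral. Hence

$$\psi(x(t))\le h+a/8^{N/2}<a/8. \tag{10}$$

*2nd step: the squares give whole steps.* For $b\in S_k$, let

$$H_b=\big\{b/8\le|x_1-b|\le b/4,\ \ b/4\le x_2\le3b/4\big\}.$$

We have $\psi\ge b/8\ge a/8$ on $H_b$, so by (10) the trajectory avoids $H_b$. Define

$$\Theta_b(x)=b^N\int_{-\infty}^{x_2/b}\phi_2\quad\text{if }|x_1-b|\le b/8,\qquad\Theta_b(x)=0\quad\text{otherwise}.$$

Outside $H_b$, this is a smooth function with values in $\mathbb R/b^N\mathbb Z$, and its differential is $\chi_b\,dx_2$. It vanishes at both ends of the trajectory. Therefore

$$\int_0^{t_f}\chi_b(x)u_2\,dt\in b^N\mathbb Z\subset a^N\mathbb Z.$$

The terms $\chi_b$ with $b\in S_j$ and $j>k$ are supported in $0<x_1<h$. Those with $j<k$ are supported in $x_1>\tau$. So they vanish at all the vertices involved.

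The remaining function $\sum_{b\in S_k}\chi_b(x)u_2$ is $O(\tau^{N-2})$-Lipschitz. Its interpolation error is $O(\tau^{N-2}h)$, and is zero when $x_1\le0$. The interpolant of $\chi(x)u_2$ thus contributes to $z(t_f)$ an element of

$$a^N\mathbb Z+O(\tau^{N-1}h).$$

*3rd step: the mesh creates half a step.* The function $\zeta$ vanishes on $h\mathbb Z\cap[-2a,\tau]$. So the term $\zeta(x_1^+)u_4$ contributes nothing.

At the vertices, $\zeta(x_1^-)u_1$ equals $\tilde\zeta(x_1)u_1$, where $\tilde\zeta=\zeta$ on $(-\infty,-2a]$ and $\tilde\zeta=0$ elsewhere. The gaps of $Z$ to the left of $-2a$ have their endpoints in $2h\mathbb Z$. Hence $\tilde\zeta$ is affine between consecutive multiples of $h$, and the interpolation error of $\tilde\zeta(x_1)u_1$ is at most $h^2$. This term therefore contributes $\int_{-1}^{-2a}\zeta+O(h^2)$.

Adding the initial value of $z$ leaves $-\int_{-2a}^0\zeta+O(h^2)$. We have $\zeta=\operatorname{dist}(\cdot,h\mathbb Z)$ on $[-2a,-h]$, and $\zeta\le h$ on $[-h,0]$. So

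$$\int_{-2a}^0\zeta=\tfrac12ah+O(h^2)=\tfrac12a^N+O(h^2).$$

Altogether,

$$z(t_f)\in-\tfrac12a^N+a^N\mathbb Z+O(h^2+\tau^{N-1}h).$$

Now $h^2=a^N\cdot a^{N-2}$ and $\tau^{N-1}h=a^N\cdot\tau^{N/2-1}$. Both are $o(a^N)$, since $N\ge3$. So $z(t_f)\ne0$ for large $k$, a contradiction. We conclude that $T_h(X_0)\ge1+\tau/8=1+\frac18h^{1/\nu}$, which proves Theorem 2. □

### 4.3 A polynomial system

System (9) is only Lipschitz. Smoothness alone does not restore the exponent $1/N$ in Theorem 1.

**Proposition 3.** *For every sufficiently large integer $N$ there is a smooth field $f$ on $\mathbb R^7\times[-1,1]^6$, polynomial in $(X,u)$ for $X$ near $0$ and satisfying $(A_1)$ and $(A_2)$, with the following property. For every small $\varepsilon>0$ there are a smooth $\varepsilon$-perturbation $g$ and a point $X$ such that*

$$T(X)\le1,\qquad T_g(X)\ge T(X)+\varepsilon^{0.9/N}.$$

The proof is in Appendix A. The squares are replaced by two geared wheels, which return to their initial position only when the gear ratio is rational. The perturbations used there are not interpolants of $f$.

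## 5 Conclusion

For a Lipschitz system whose minimum time to the target is $O(\|X\|^{1/N})$, and a running cost satisfying $(A_3)$, the hybrid problem approximates the nonlinear one within $O(h^{1/\nu})$ on sets of bounded cost. Here $\nu=\max(N,N(N-1)/2)$. No property of the hybrid model has to be checked.

For integer $N$ this exponent is the exact worst case in the Lipschitz class. From $N=4$ on it is smaller than the Hölder exponent of the minimum time itself. Symmetric systems suffer no such loss, because a control can be undone in the time it took.

We have not determined the worst exponent for polynomial fields. We also do not know whether the interpolant of a $C^\infty$ field can do worse than $h^{2/N}$.

## A Proof that a polynomial system can lose the exponent $1/N$

The state is $(p,x,\xi,y,z)\in\mathbb R\times\mathbb C\times\mathbb C\times\mathbb R\times\mathbb R$. The six real controls are $\dot p$, the components of $\dot x$ and $\dot\xi$, and $v$. Write $x\wedge\dot x=\operatorname{Im}(\bar x\dot x)$. The two remaining equations are

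$$\dot y=p^{N-1}v+\Pi,\qquad\dot z=\frac{p^{N-4}}{2\pi}\,\xi\wedge\dot\xi,$$

where

$$\Pi=(|x|^2-p^4)^2+(|\xi|^2-p^4)^2+(\xi\wedge\dot\xi-p\,x\wedge\dot x)^2+\dot p^2\big(|x-p^2|^2+|\xi-p^2|^2\big).$$

To obtain $(A_1)$, we multiply the field by a smooth cutoff in the state that equals $1$ on the unit ball. All trajectories below stay in this ball.

**1st step: the system satisfies $(A_2)$.** From a point of small norm $r$, bring $(p,x,\xi)$ to $0$ along a segment. Then $y$ and $z$ are $O(r)$. Along the curve $x=\xi=p^2$ we have $\Pi=0$ and $\dot z=0$. As in Lemma 4, we use this curve to cancel $y$ in time $3|y|^{1/N}$.

Next go along the curve to $p=1/k$, where $k=\lceil|z|^{-1/N}\rceil$. Turn $x$ uniformly $k$ times round the circle of radius $p^2$ while $\xi$ turns once, and return to $p=0$. This keeps $\Pi=0$, takes time $O(1/k)$, and changes $z$ by $\pm k^{-N}$. For small $z$ it divides $|z|$ by at least $2$. Repeating indefinitely, we reach $0$ in total time $O(r^{1/N})$.

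**2nd step: the perturbation.** For small $\tau$, put

$$\mu=\tau^{N/7},\qquad\theta=\tau^{N-1}\mu.$$

Let $F$ be the set of fractions in $[-2\tau,2\tau]$ with denominator at most $\tau^{-3}$. Its points are at least $\tau^6$ apart, and $\tau^6>4\mu$ when $N>42$ and $\tau$ is small. For $c\in F$, let $\theta_c$ be a multiple of $\theta$ nearest to $c^N$.

Take a smooth $\phi$ with values in $[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Define

$$R(p)=\Big(1-\phi\Big(\frac p{2\tau^2}\Big)\Big)\Big(p^N+\sum_{c\in F}\phi\Big(\frac{p-c}\mu\Big)(\theta_c-p^N)\Big).$$

Note that $\theta_c=0$ when $|c|\le5\tau^2$. It follows that:

- $R(p)=0$ for $|p|\le2\tau^2$;
- $R(p)\in\theta\mathbb Z$ when $\operatorname{dist}(p,F)\le\mu$;
- $R(p)-p^N=O(\theta)$ everywhere;
- $R=O(\tau^N)$ and $R'=O(\tau^{N-1})$ on $[-\tau,\tau]$.

Let $g$ be obtained by replacing $p^{N-4}$ with $R(p)/p^4$ in the equation for $z$. Then $g$ is smooth, and

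$$\|g-f\|=O(\theta\tau^{-8})=O(\tau^{8N/7-9}).$$

Take $\tau=2\varepsilon^{0.9/N}$. For $N\ge284$ and small $\varepsilon$, the field $g$ is an $\varepsilon$-perturbation. The point $X=(0,0,0,0,\theta/2)$ satisfies $T(X)\le K\theta^{1/N}\le\tau/2$. It remains to prove that $T_g(X)\ge\tau$.

**3rd step: the constraints almost hold.** Suppose that $g$ steers $X$ to $0$ in time at most $\tau$. Put $\delta=\tau^{N/6}$. We write $A\lesssim B$ for $A\le C\tau^{-\kappa}B$, where $\kappa$ is an absolute constant and $C$ depends only on $N$. This notation is used finitely many times. So if $N$ is large, every quantity below that is $\lesssim\delta$ is $o(\mu)$ as $\tau\to0$.

We have $|p|\le\tau$, and the equation for $y$ gives $\int\Pi\le\tau^N=\delta^6$. The functions $|x|^2-p^4$ and $|\xi|^2-p^4$ vanish initially and are $1$-Lipschitz in time. If one of them reaches the absolute value $s$, its square has integral at least $s^3/3$. Both are therefore bounded by $2\delta^2$.

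Let $I$ be the closure of a component of $\{t:|p(t)|>\tau^2\}$ on which $|p|$ reaches $2\tau^2$. There are at most $1/\tau$ such intervals, and $\dot z=0$ outside them. At both ends of $I$ we have $|p|=\tau^2$.

On $I$, write $x=|x|e^{2\pi i\alpha}$ and $\xi=|\xi|e^{2\pi i\beta}$ with $\alpha,\beta$ continuous. Then $|\dot\alpha|,|\dot\beta|\le\tau^{-4}/2$. Let $d$ be the distance from $(\alpha,\beta)$ to $\mathbb Z^2$. We have

$$x\wedge\dot x=2\pi|x|^2\dot\alpha,\qquad |x-p^2|\ge p^2\operatorname{dist}(\alpha,\mathbb Z),$$

and likewise for $\xi$. The bounds above and the Cauchy–Schwarz inequality give

$$\int_I|\dot\beta-p\dot\alpha|\lesssim\delta^2,\qquad\int_Id\,|\dot p|\lesssim\delta^2,\qquad\int_I|\dot z-R(p)\dot\beta|\lesssim\tau^N\delta^2. \tag{11}$$

**4th step: $z$ moves by whole steps.** Call an *excursion* a component of $\{t\in I:d>\delta\}$ on which $d$ reaches $1/4$. By the bounds on $\dot\alpha$ and $\dot\beta$, the number of excursions is $\lesssim1$. By (11), the variation of $p$ on each one is $\lesssim\delta$.

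If an excursion contains an end of $I$, then $|p|\le2\tau^2$ on it, so $R(p)=0$.

Otherwise $d=\delta$ at both its ends. The increments of $\alpha$ and $\beta$ are then within $2\delta$ of integers $k$ and $j$, with $|k|\le\tau^{-3}$. Let $p_0$ be a value of $p$ on the excursion. By (11) and the bounds on $R$,

$$|j-p_0k|\lesssim\delta,\qquad\Big|\int R(p)\dot\beta\,dt-R(p_0)\,j\Big|\lesssim\tau^N\delta.$$

If $k=0$, then $j=0$. If $k\ne0$, then $p_0$ is within $\mu$ of $j/k\in F$. In both cases $R(p_0)\,j\in\theta\mathbb Z$.

The rest of $I$ consists of $\lesssim1$ intervals on which $d<1/4$. On each of them we subtract an integer from $\beta$ so that $|\beta|\le d$. At each end of such an interval, either $d=\delta$ or $R(p)=0$. Integration by parts and (11) give

$$\Big|\int R(p)\dot\beta\,dt\Big|\le2\delta\max|R|+\max|R'|\int d\,|\dot p|\lesssim\tau^N\delta,$$

the maxima being taken on $[-\tau,\tau]$.

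Summing over all these intervals and all $I$, the distance from the total increment of $z$ to $\theta\mathbb Z$ is $\lesssim\tau^N\delta$. For large $N$ this is $o(\theta)$. But the increment equals $-\theta/2$, a contradiction. Hence $T_g(X)\ge\tau\ge T(X)+\varepsilon^{0.9/N}$. □
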